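# A Short Proof of the Convergence Rate of the Gradient Method with Incomplete Orthogonalization in the Direction of Gradient Difference

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Shor's r-algorithm on strongly convex functions with a Lipschitz gradient in $R^n$. The line search is exact, the initial matrix is symmetric positive definite, and the dilation parameters lie in a fixed interval $[\alpha_m,\alpha_M]\subset(1,\infty)$. Krutikov, Tovbis, Gutova, Rozhnov and Kazakovtsev proved that this method obeys a linear convergence estimate in which the strong convexity constant $\rho$ and the Lipschitz constant $L$ may be measured after a linear change of coordinates. We give a shorter, self-contained proof. It rests on one observation: the norm of the inverse metric matrix, multiplied by a fixed power of the optimality gap, never increases. Comparing determinants then gives the rate. No trace estimate, auxiliary convergence theorem or invariance theorem is needed. The argument works in any norm and improves the factor $\rho^2/L^2$ in the exponent to $\rho/L$.

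**Keywords:** r-algorithm; space dilation; strongly convex function; convergence rate

**MSC:** 90C30

## 1. Introduction

Let $f$ be a differentiable, strongly convex function with a Lipschitz gradient. Our subject is a variable metric method for the problem

$$f(x)\to\min,\qquad x\in R^n.$$

Shor's r-algorithm [1] dilates the space along the difference of two successive gradients. We use its matrix form, due to Skokov [2], with exact line search. In Ref. [3], it was shown to converge linearly on two-dimensional convex quadratics. The authors conjectured that on quadratics of any dimension it converges linearly, with an asymptotic rate independent of the conditioning.

In Ref. [4], a related method with a rank-two correction was shown to converge linearly on strongly convex functions, at a rate that benefits from a linear change of coordinates. Estimates of this kind for the r-algorithm were obtained in [5], which we know only through the account in [6].

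The closest work is Ref. [6], where the method is called HY_g. Its main result is Theorem 4 there, which contains Theorem 2 there as the case of the original coordinates. The proof has four stages:

- A theorem quoted from [5] bounds the optimality gap by a sum of squared relative gradient changes.
- A recursion for the trace of the inverse metric is expressed through the same quantities.
- The arithmetic–geometric mean inequality compares the trace with the determinant.
- A separate induction shows that the method commutes with linear changes of coordinates.

Trace and determinant arguments are classical for space dilation [1] and for the BFGS method [7,8]. A recent example is [9].

This paper contributes the following.

(1) We replace these stages by one monotonicity statement (Lemma 2) and a comparison of determinants. We know of no shorter proof.

(2) We obtain the main theorem of [6] under its own hypotheses and with all its constants. We also obtain it with $\rho/L$ in place of $\rho^2/L^2$ (Theorem 2).

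Several ingredients are borrowed. The formulas of Lemma 1 and inequality (3) appear in [6]. Inequalities (7) and (8) are forms of the standard co-coercivity inequality [10] (Theorem 2.1.5) and of Polyak's gradient inequality [11]. Both are also used for BFGS in [9]. All of these are proved below. The last step is the volume argument of the ellipsoid method [1,12]. Obtaining affine invariance by leaving the norm free is a known device; see [13]. The part we have not seen elsewhere is Lemma 2.

Section 2 defines the method, and Section 3 proves the rate. Section 4 deduces the estimate of [6] and compares the proofs. Section 5 adds a brief observation on the Hestenes–Stiefel variant, and Section 6 concludes.

## 2. The Gradient Method with Incomplete Orthogonalization and Its Metric

We write $(u,v)$ for the dot product and $|u|$ for the Euclidean norm. The symbol $\|u\|$ denotes an arbitrary fixed norm on $R^n$, which the method does not use. Let $g(x)=\nabla f(x)$.

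**Condition 1.** The function $f$ is differentiable, and there are constants $0<\rho\le L$ such that

$$\frac{\rho}{2}\|z\|^2\le f(x+z)-f(x)-(g(x),z)\le\frac L2\|z\|^2\qquad\forall x,z\in R^n.$$

In the Euclidean norm, these are the usual bounds for a $\rho$-strongly convex function with an $L$-Lipschitz gradient [10]. Such a function attains its minimum $f^*$, and it has a unique minimizer on every line. Put $f_k=f(x_k)$, $g_k=g(x_k)$ and $\Delta_k=f_k-f^*$.

Given $x_0$, a symmetric positive definite matrix $H_0$, and parameters $1<\alpha_m\le\alpha_k\le\alpha_M$, the method is

$$x_{k+1}=x_k-\gamma_kH_kg_k,\qquad \gamma_k=\arg\min_\gamma f(x_k-\gamma H_kg_k),\tag{1}$$

$$H_{k+1}=H_k-\Big(1-\frac1{\alpha_k^2}\Big)\frac{H_ky_ky_k^TH_k}{(y_k,H_ky_k)},\qquad y_k=g_k-g_{k+1}.\tag{2}$$

If $g_k=0$, the method stops, and we set $x_j=x_k$ for $j>k$. The gaps $\Delta_k$ are nonincreasing. Denote $A_k=H_k^{-1}$.

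Suppose that $H_k$ is symmetric positive definite and $g_k\neq0$. The exact line search gives $(g_{k+1},H_kg_k)=0$, and so

$$(y_k,H_ky_k)=(g_k,H_kg_k)+(g_{k+1},H_kg_{k+1})\ge(g_k,H_kg_k)>0.\tag{3}$$

In particular, $y_k\ne0$. By the next lemma, the method is therefore well defined until it stops.

**Lemma 1.** *If $H_k$ is symmetric positive definite and $y_k\ne0$, then $H_{k+1}$ is symmetric positive definite, and*

$$A_{k+1}=A_k+(\alpha_k^2-1)\frac{y_ky_k^T}{(y_k,H_ky_k)},\qquad \det A_{k+1}=\alpha_k^2\det A_k.\tag{4}$$

**Proof of Lemma 1.** The matrix $P=y_ky_k^TH_k/(y_k,H_ky_k)$ is a projection of rank one, and (2) reads $H_{k+1}=H_k(I-P+\alpha_k^{-2}P)$. Hence $A_{k+1}=(I-P+\alpha_k^2P)A_k$, which gives both formulas. The first formula shows that $A_{k+1}$ is symmetric positive definite. $\square$

## 3. Convergence Rate of the Method

Define

$$a_k=\max_{\|z\|=1}(z,A_kz),\qquad c=(\alpha_M^2-1)\frac{L}{\rho}.\tag{5}$$

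In the Euclidean norm, $a_k$ is the largest eigenvalue of $A_k$. The following lemma shows that $a_k$ can grow only when the gap decreases.

**Lemma 2.** *Let $f$ satisfy Condition 1. At every step of (1)–(2) with $\Delta_{k+1}>0$,*

$$a_{k+1}\Delta_{k+1}^{\,c}\le a_k\Delta_k^{\,c}.\tag{6}$$

**Proof of Lemma 2.** Fix $z$ with $\|z\|=1$. By the exact line search, $(g_{k+1},x_k-x_{k+1})=0$. Convexity at $x_{k+1}$ and the upper bound of Condition 1 at $x_k$ thus give, for every real $t$,

$$f_{k+1}+t(g_{k+1},z)\le f(x_k+tz)\le f_k+t(g_k,z)+\frac L2t^2.$$

Taking $t=-(y_k,z)/L$, we obtain

$$(y_k,z)^2\le2L(\Delta_k-\Delta_{k+1}).\tag{7}$$

Since $\|u\|^2\ge(u,A_ku)/a_k$ for all $u$, the lower bound of Condition 1 gives

$$f^*\ge f_k+\min_u\Big[(g_k,u)+\frac{\rho}{2a_k}(u,A_ku)\Big]=f_k-\frac{a_k}{2\rho}(g_k,H_kg_k).$$

Together with (3), this yields

$$(y_k,H_ky_k)\ge\frac{2\rho\Delta_k}{a_k}.\tag{8}$$

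Put $r=\Delta_{k+1}/\Delta_k$ and substitute (7) and (8) into (4):

$$(z,A_{k+1}z)=(z,A_kz)+(\alpha_k^2-1)\frac{(y_k,z)^2}{(y_k,H_ky_k)}\le a_k\big[1+c(1-r)\big]\le a_kr^{-c}.$$

The last inequality holds because the convex function $r^{-c}$ lies above its tangent at $r=1$. Maximizing over $z$ proves (6). $\square$

By (4), the determinant of $A_k$ grows geometrically. This forces $a_k$ to grow and, by (6), the gap to shrink.

**Theorem 1.** *Let $f$ satisfy Condition 1, and let $m_0,M_0>0$ be such that*

$$\|z\|^2/M_0\le(z,A_0z)\le\|z\|^2/m_0\qquad\forall z\in R^n.\tag{9}$$

*Then the iterates of (1)–(2) satisfy, for all $k\ge0$,*

$$f_k-f^*\le(f_0-f^*)\left(\frac{M_0}{m_0}\,\alpha_m^{-2k/n}\right)^{1/c},\qquad c=(\alpha_M^2-1)\frac L\rho.\tag{10}$$

**Proof of Theorem 1.** We may assume that $\Delta_k>0$. By (5) and (9), $(z,A_kz)\le M_0a_k\,(z,A_0z)$ for all $z$. The $n$ positive eigenvalues of $A_0^{-1}A_k$ are therefore at most $M_0a_k$. Using (4), then (6) and $a_0\le1/m_0$, we get

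$$\alpha_m^{2k/n}\le\left(\frac{\det A_k}{\det A_0}\right)^{1/n}\le M_0a_k\le\frac{M_0}{m_0}\left(\frac{\Delta_0}{\Delta_k}\right)^{c}.$$

This is (10). $\square$

Geometrically, step $k$ divides the volume of the ellipsoid $\{z:(z,A_kz)\le1\}$ by $\alpha_k$. By Lemma 2, the ellipsoid always contains a ball of radius $\sqrt{m_0}\,(\Delta_k/\Delta_0)^{c/2}$. That radius must therefore tend to zero at a geometric rate.

## 4. Acceleration Properties of the Method

The norm in Theorem 1 is arbitrary, so a change of coordinates is only a choice of norm. For a nonsingular matrix $V$, let $f_V(\hat x)=f(V^{-1}\hat x)$.

**Theorem 2.** *Let $V$ be any nonsingular $n\times n$ matrix. Suppose that, in the Euclidean norm, $f_V$ is $\rho_V$-strongly convex and has an $L_V$-Lipschitz gradient. Let $\hat m_0$ and $\hat M_0$ be the smallest and largest eigenvalues of $VH_0V^T$. Then method (1)–(2), applied to $f$, satisfies*

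$$f_{k+1}-f^*\le(f_0-f^*)\exp\left\{-\Big(\frac{\rho_V}{L_V}\Big)^{p}\,\frac{k+1}{n}\left[\frac{\ln(\alpha_m^2)}{\alpha_M^2-1}+\frac{n\ln(\hat m_0/\hat M_0)}{(k+1)(\alpha_M^2-1)}\right]\right\}\tag{11}$$

*for all $k\ge0$, both with $p=1$ and with $p=2$.*

The case $p=2$ is Theorem 4 of [6], where $V$ is taken to maximize $\rho_V/L_V$. With $V=I$, it is Theorem 2 of [6].

**Proof of Theorem 2.** Take $\|z\|=|Vz|$. We have

$$f(x+z)-f(x)-(g(x),z)=f_V(Vx+Vz)-f_V(Vx)-(\nabla f_V(Vx),Vz),$$

so Condition 1 holds with $\rho_V$ and $L_V$. Also, $(z,A_0z)=(Vz,(VH_0V^T)^{-1}Vz)$, so (9) holds with $\hat m_0$ and $\hat M_0$. Estimate (10) at index $k+1$ is then exactly (11) with $p=1$.

If the square bracket in (11) is nonnegative, the case $p=2$ follows because $\rho_V/L_V\le1$. If it is negative, (11) follows from $f_{k+1}\le f_0$. $\square$

For example, let $f$ be a quadratic with positive definite Hessian $G$, and let $\alpha_k\equiv\alpha$. The choice $V=G^{1/2}$ gives $\rho_V=L_V=1$, and hence

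$$\limsup_{k\to\infty}\Delta_k^{1/k}\le\alpha^{-2/(n(\alpha^2-1))}<1.$$

This bound does not depend on $G$, as anticipated in [3]. It already follows from [6], since the two cases of (11) coincide here.

The proof is shorter than that of [6] for three reasons.

1. In Ref. [6], $(g_k,H_kg_k)$ is bounded through the largest eigenvalue of $A_k$, which is then replaced by the trace. The recursion already closes for the largest eigenvalue. This removes the trace and the arithmetic–geometric mean inequality.
2. Inequalities (7) and (8) express the growth of the metric directly through $\Delta_{k+1}/\Delta_k$, so the estimate telescopes. This removes the sum $\sum_i|y_i|^2/|g_i|^2$ and the theorem quoted from [5].
3. Neither inequality depends on the choice of norm. This removes the transformed iteration and the invariance theorem.

## 5. The Hestenes–Stiefel Method in the Same Metric on Quadratic Functions

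The remaining convergence result of [6], Theorem 6 there, is independent of the rate estimate. It concerns the method with exact line search along the directions

$$s_0=g_0,\qquad s_{k+1}=H_kg_{k+1}-\frac{(H_kg_{k+1},y_k)}{(s_k,y_k)}\,s_k,\tag{12}$$

where $H_0=I$ and $H_k$ is updated by (2). Replacing every $H_k$ by $I$ gives the conjugate gradient method. On a strictly convex quadratic, the gradients of that method are mutually orthogonal, so it stops within $n$ steps [14].

For completeness we include the argument of [6]. Formula (4) takes the place of its auxiliary Theorem 5.

**Theorem 3 ([6]).** *On a strictly convex quadratic, method (12) and the conjugate gradient method, started at the same point, generate the same iterates.*

**Proof of Theorem 3.** The first step is common to both methods. Suppose that they share $x_0,\dots,x_{k+1}$ and $s_0,\dots,s_k$, and that $g_{k+1}\ne0$. The gradients so far are nonzero and mutually orthogonal. Hence the vectors $y_i$, $i<k$, are nonzero and orthogonal to $g_{k+1}$. By (4), $A_k-I$ is a linear combination of the matrices $y_iy_i^T$, $i<k$. Thus $A_kg_{k+1}=g_{k+1}$, that is, $H_kg_{k+1}=g_{k+1}$. The methods therefore share $s_{k+1}$ and $x_{k+2}$. $\square$

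## 6. Conclusions

For the r-algorithm with exact line search and dilation parameters in $[\alpha_m,\alpha_M]\subset(1,\infty)$, linear convergence on strongly convex functions with a Lipschitz gradient follows from two facts. The product $a_k\Delta_k^c$ does not increase, and $\det A_k$ increases geometrically. Together they give the main theorem of [6] in every linear coordinate system, with $\rho/L$ in place of $\rho^2/L^2$.

The proof uses both smoothness and the exactness of the line search. We make no claim about nonsmooth functions, inexact searches, or the rate of method (12) on non-quadratic functions.
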